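# Counting Exemplars on a Closed Curve via Rotation Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

The row-sparsity regularized program of Elhamifar, Sapiro and Vidal selects, as exemplars of $N$ data points, the nonzero rows of its solution. We ask how many exemplars it selects when the row norm is $\ell_\infty$ and the data are spread along a closed curve. For dissimilarities that are smooth increasing functions of arc length, which include Euclidean distances on a circle, the count at an extreme solution is the numerator of the sum of the row norms. For uniform samples and almost every fixed ratio $\lambda/\lambda_{\max}$ in $(0,1)$, we show that this sum converges to a constant while the count is at least $N^{1/4}$, up to logarithmic factors. We prove a matching upper bound when the dissimilarities are arc lengths multiplied by independent exponential sizes. For uniform samples with arc-length dissimilarities, we also show that the count rises to at least $N^{1/2}$, up to logarithmic factors, between the solutions with $k$ and $k+1$ exemplars, for every fixed $k$. Finally, for infinitely smooth dissimilarity functions, we extend the $N^{1/4}$ lower bound to smooth, nearly uniform densities, on a set of parameters of positive measure.

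## 1 Introduction

Summarizing a dataset by a few of its own elements, called *representatives* or *exemplars*, is useful only if the summary is small. The convex program of Elhamifar, Sapiro and Vidal [1] does not fix the size of the summary. It penalizes the sum of the row norms of an assignment matrix and reports the nonzero rows. On the clustered data of [1], the number of these rows falls through a sequence of plateaus as the regularization parameter grows. However, many datasets, such as the frames of a periodic motion or the views of a rotating object, lie along a loop and have no clusters. It is natural to ask what the number of representatives is in that case.

Related results can be divided into two groups. The first group studies when the relaxation returns a clustering. Separation conditions are given in [1, 2], and recovery guarantees for random clusters in [3, 4, 5]. Del Pia and Ma [5] also show that disjoint clusters do not suffice, and point out that models without separation are not understood. The gap between the relaxed and integer costs for uniform points in the plane is analyzed in [6]. These results concern integrality or cost. They do not count the nonzero rows of a fractional solution.

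The second group exploits one-dimensional structure. The facility location relaxation is exact on trees [7]. Covering and packing programs on a circle are described by network flows [8, 9], and periodic chains of minimal energy are ordered like rotations [10]. The closest counting result that we know is due to Adamaszek, Adams and Motta [11]. They obtain a lower bound of order $N^{1/2-o(1)}$ on the expected number of periodic points of a greedy map on a random sample of the circle. That map involves no global optimization.

In this paper, we count the representatives selected by the $\ell_\infty$ program on a closed curve. We first adapt the ideas of [8, 9, 10] to express the count through a rational rotation number. Our main results then describe this number for random data. For uniform samples and almost every parameter, the count is at least $N^{1/4-o(1)}$. For arc-length dissimilarities with exponential sizes, it is exactly $N^{1/4+o(1)}$. For arc-length dissimilarities and special parameters, it is at least $N^{1/2-o(1)}$.

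The upper bound rests on an inequality for the gap between two minimizing chains. Its form is suggested by Bertoin's work on the Burgers equation [12] and by the physics of the Brownian force model [13, 14]. In particular, the exponent $1/4$ and a determinant like the one in Lemma 3 appear in the avalanche formulas of [14]. We prove the version needed here directly, using a cyclic-shift argument in the tradition of [15].

## 2 Problem Statement

Given dissimilarities $d_{ij}$ and $\lambda>0$, we consider the program of [1] with $q=\infty$,

$$
\min\ \sum_{i,j}d_{ij}z_{ij}+\lambda\sum_i\|\boldsymbol z_i\|_\infty\quad\text{s.t.}\quad z_{ij}\ge0,\ \ \sum_i z_{ij}=1\ \ \forall j, \tag{1}
$$

where $\boldsymbol z_i$ is the $i$-th row of $\boldsymbol Z=(z_{ij})$. For a solution, we write

$$
w_i=\|\boldsymbol z_i\|_\infty,\qquad \kappa=\sum_iw_i,\qquad K=\#\{i:w_i>0\}.
$$

Thus $K$ is the number of representatives and $\kappa$ is its convex surrogate. As in [1], we let $\lambda_{\max}=\max_i\|\boldsymbol d_i-\boldsymbol d_\ell\|_1/2$, where $\boldsymbol d_\ell$ is a row of $(d_{ij})$ with the smallest sum. The experiments in [1] typically use $\lambda=\alpha\lambda_{\max}$ with $\alpha\in[0.01,0.1]$.

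We parametrize the curve by arc length and identify it with $\mathbb R/\mathbb Z$. We write $\|x\|$ for the distance from $x$ to the nearest integer.

**Definition 1** *Given distinct positions $x_1,\dots,x_N\in\mathbb R/\mathbb Z$ and sizes $m_j>0$, loop dissimilarities have the form*

$$
d_{ij}=m_j\,\varphi(\|x_i-x_j\|),
$$

*where $\varphi\in C^2[0,\frac12]$, $\varphi(0)=0$ and $\varphi'>0$ on $(0,\frac12)$. In the random model, the positions are i.i.d. with density $\rho$. The sizes are i.i.d., independent of the positions, with mean one and a finite exponential moment.*

**Remark 1** *For $m_j\equiv1$, the choice $\varphi(t)=t$ gives geodesic distances on any closed curve, and $\varphi(t)=\sin(\pi t)/\pi$ gives Euclidean distances on a circle. Unequal sizes give asymmetric dissimilarities. As in the text example of [1], a longer item then costs more to encode.*

Unless stated otherwise, $\rho\equiv1$. We define

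$$
\tau(\theta)=\theta\varphi(\theta/2)-2\int_0^{\theta/2}\varphi,\qquad
c_\varphi=\frac12\max_y\int_0^1\big|\varphi(\|x-y\|)-\varphi(\|x\|)\big|\,dx .
$$

Notice that $\tau'>0$ on $(0,1)$ and $0<c_\varphi\le\tau(1)$. Hence each $\alpha\in(0,1)$ determines a unique $\theta(\alpha)\in(0,1)$ with $\tau(\theta(\alpha))=\alpha c_\varphi$. For $\varphi(t)=t$, we have $\tau(\theta)=\theta^2/4$ and $\theta(\alpha)=\sqrt{\alpha/2}$.

## 3 Theoretical Analysis

In this section, we state our results. The proofs are given in Section 4. "With high probability" means with probability tending to one as $N\to\infty$. We begin with the deterministic relation between $K$ and $\kappa$.

**Theorem 1** *Consider (1) with loop dissimilarities. Every extreme point of the set of optimal vectors $w$ has the form $\frac1a\mathbf 1_S$, where $a$ and $b=|S|$ are coprime integers. For such a solution, $K$ is the numerator of $\kappa=b/a$. Moreover, for every integer $1\le k<N$, some $\lambda>0$ has a solution with $K=\kappa=k$.*

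In other words, an extreme solution with $\kappa=5/2$ has five representatives, and one with $\kappa=251/100$ has 251. We call $a/b$ the *rotation number* of the solution. Next, we show that sampling noise is too weak to make this fraction simple.

**Theorem 2** *Consider the random model with $\rho\equiv1$. For almost every $\alpha\in(0,1)$ and $\lambda=\alpha\lambda_{\max}$, with high probability every solution of (1) satisfies*

$$
\kappa=\frac1{\theta(\alpha)}+o(1),\qquad K\ge\frac{N^{1/4}}{\log^4N}.
$$

For geodesic distances, the range of $\alpha$ used in [1] gives $\kappa$ between about $4.5$ and $14.1$. The unrelaxed problem, which charges $\lambda$ per representative, selects at most $1+\varphi(\frac12)\sum_jm_j/\lambda=O(1)$ points. The relaxation selects polynomially many. The following result shows that the exponent in Theorem 2 cannot be increased.

**Theorem 3** *Consider the random model with $\rho\equiv1$, $\varphi(t)=t$ and exponentially distributed sizes. For almost every $\alpha\in(0,1)$ and $\lambda=\alpha\lambda_{\max}$, with high probability every solution of (1) satisfies*

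$$
\frac{N^{1/4}}{\log^4N}\le K\le N^{1/4}\log^{26}N .
$$

The typical count does not bound the count along the whole regularization path. For arc-length dissimilarities, the leading noise terms cancel near rotation numbers with an even numerator, which produces much larger summaries.

**Theorem 4** *Consider the random model with $\rho\equiv1$ and $\varphi(t)=t$. Fix a reduced fraction $a_0/b_0\in(0,1)$ with $a_0$ even, and let*

$$
\lambda=\frac N4\Big(\frac{a_0}{b_0}+\frac{\log^3N}{\sqrt N}\Big)^2 .
$$

*With high probability, every solution of (1) satisfies $\kappa=b_0/a_0+o(1)$ and $K\ge\sqrt N/(2b_0\log^3N)$.*

**Corollary 1** *In the setting of Theorem 4, fix an integer $k\ge1$. With high probability there are $\lambda_1<\lambda_2<\lambda_3$ such that (1) has a solution with $k+1$ representatives at $\lambda_1$ and a solution with $k$ representatives at $\lambda_3$, while every solution at $\lambda_2$ has at least $\sqrt N/((4k+2)\log^3N)$ representatives.*

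Thus, increasing the weight of the sparsity penalty can increase the number of representatives by a factor of nearly $\sqrt N$. Finally, we show that the growth of $K$ does not require rotational symmetry.

**Theorem 5** *Let $\varphi\in C^\infty[0,\frac12]$. There are an integer $r$ and $\delta_0>0$ such that, for every $C^\infty$ density with $\|\rho-1\|_{C^r}<\delta_0$, the following holds for a set of $\tau>0$ of positive Lebesgue measure. In the random model with $\lambda=\tau N$, with high probability every solution of (1) has $K\ge N^{1/4}/\log^4N$.*

**Remark 2** *Theorems 2, 4 and 5 and Corollary 1 include unit sizes. The upper bound in Theorem 3 uses the memoryless property of the sizes, and we do not prove it for unit sizes. We have not optimized the logarithmic factors, and we do not treat $q=2$.*

## 4 Proofs

We write $\Lambda=\log N$ and $\varepsilon=\sqrt{\Lambda/N}$. The positive constants $c$ and $C$ do not depend on $N$ and may change from line to line.

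### 4.1 Solutions as Cycles

We extend the data periodically to a set $X\subset\mathbb R$, and view $w$ as a periodic measure on $X$. For $w\ge0$ with $\kappa\ge1$, the best assignment with $z_{ij}\le w_i$ uses the nearest points first. Hence the optimal vectors $w$ are the minimizers of

$$
J(w)=\lambda\kappa+\sum_jm_j\int_0^{1/2}\big(1-w([x_j-r,x_j+r])\big)_+\varphi'(r)\,dr .
$$

Let $J^*=\min J$. For $0\le v-u\le1$, define

$$
h(u,v)=\sum_{x\in X\cap(u,v)}m_x\,\varphi(\min\{x-u,v-x\}).
$$

A *cycle* with $b$ steps and winding $a\ge1$ is a sequence $y_n\in X$ with $0\le y_{n+1}-y_n\le1$ and $y_{n+b}=y_n+a$. Its cost is $\mathcal C(y)=\sum_{n=0}^{b-1}(h(y_n,y_{n+1})+\lambda)$. We let $w^y_i$ be its number of visits to $x_i$ per period, divided by $a$. A cycle is *optimal* if $\mathcal C(y)=aJ^*$.

**Lemma 1** *Every cycle satisfies $J(w^y)\le\mathcal C(y)/a$. Every optimal $w$ is a convex combination of the vectors $w^y$ of optimal cycles that visit no position twice in a period.*

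*Proof.* The translates $y,y+1,\dots,y+a-1$ together visit an interval $I$ exactly $a\,w^y(I)$ times. So the fraction of them that miss $I$ is at least $(1-w^y(I))_+$. Integrating over the intervals in the definition of $J$ proves the first claim.

Given $w$, let $Y:\mathbb R\to X$ be its quantile function, so that $Y(s+\kappa)=Y(s)+1$. For $s$ uniform in $[0,1)$, the set $Y(s+\mathbb Z)$ misses $I$ with probability exactly $(1-w(I))_+$. By periodicity,

$$
J(w)=\int_0^\kappa\big(h(Y(s),Y(s+1))+\lambda\big)\,ds. \tag{2}
$$

The arcs $Y(s)\to Y(s+1)$, $0\le s<\kappa$, form a circulation on the data points, with flow $w_i$ through $x_i$ and total length one. If $w$ is optimal, then $w_i\le1$, so arcs of length zero carry no flow. Decomposing the circulation into simple cycles gives

$$
w=\sum_yt_yw^y,\qquad J(w)=\sum_yt_y\,\mathcal C(y)/a(y),\qquad \sum_yt_y=1 .
$$

By the first claim, every cycle with $t_y>0$ is optimal. ∎

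*Proof of Theorem 1.* By Lemma 1, an extreme optimal $w$ equals $\frac1a\mathbf 1_S$. List the lifts of $S$ increasingly as $(s_i)$, with $s_{i+b}=s_i+1$. The circulation in (2) then consists of the arcs $s_i\to s_{i+a}$. If $\gcd(a,b)>1$, these form several optimal cycles with disjoint supports, contradicting extremality.

If $\kappa=k$ is an integer, (2) is an average of costs of cycles with $k$ steps and winding one. So the least encoding cost subject to $\kappa=k$ is attained at an integral $w$, which can be taken to have $k$ distinct points. As a function of $\kappa$, the least encoding cost is convex, positive for $\kappa<N$ and zero for $\kappa\ge N$. It therefore has a subgradient $-\lambda<0$ at $k$, and $w$ is optimal for this $\lambda$. ∎

### 4.2 Lower Bounds

Let $\bar h=\mathbb Eh/N$. Direct differentiation gives

$$
\partial_1\partial_2\bar h(u,v)=-\tfrac12\varphi'\big(\tfrac{v-u}2\big)\rho\big(\tfrac{u+v}2\big)<0\qquad(0<v-u<1). \tag{3}
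$$

Fix $\theta\in(0,1)$. Suppose that an increasing $C^2$ diffeomorphism $U$, with $U(s+1)=U(s)+1$, solves

$$
\partial_2\bar h(U(s-\theta),U(s))+\partial_1\bar h(U(s),U(s+\theta))=0. \tag{4}
$$

For $\rho\equiv1$, the identity is a solution. Put $\bar h_U(s,t)=\bar h(U(s),U(t))$, and let $\Psi$ be a primitive of $t\mapsto\partial_2\bar h_U(t-\theta,t)$. Write $\Psi(t)=c_1t+A(t)$ with $A$ periodic.

By (4), the function $\bar h_U(s,t)-\Psi(t)+\Psi(s)$ is constant on the line $t=s+\theta$. We call this constant $-\tau$. The derivative of the function in $t$ is $-\int_s^{t-\theta}\partial_1\partial_2\bar h_U(s',t)\,ds'$. Hence (3) gives $c_0>0$ such that

$$
\bar h_U(s,t)+\tau\ge c_1(t-s)+A(t)-A(s)+c_0(t-s-\theta)^2\qquad(0\le t-s\le1), \tag{5}
$$

with equality when $t=s+\theta$. For $\rho\equiv1$ and $U=\mathrm{id}$, we have $\tau=\tau(\theta)$.

For a cycle, define

$$
e_n=U^{-1}(y_{n+1})-U^{-1}(y_n)-\theta,\qquad \sigma^2=\frac1b\sum_{n=0}^{b-1}e_n^2 .
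$$

Notice that $|a/b-\theta|\le\sigma$.

**Lemma 2** *With high probability, for every $\lambda$ with $|\lambda/N-\tau|\le C\varepsilon$, every optimal cycle satisfies*

$$
\sigma^2\le C\varepsilon^2+C\varepsilon\sum_{j=1}^N\frac{\gamma_j}{j^2}\min\Big\{1,\frac{j\sigma}{\|j\theta\|}\Big\} \tag{6}
$$

*with $\gamma_j=1$. If $\rho\equiv1$ and $\varphi(t)=t$, we may take $\gamma_j=\sin^2(\pi j\theta/2)$, uniformly for $\theta$ in compact subsets of $(0,1)$.*

*Proof.* By Bernstein's inequality and a union bound, with high probability all spacings are at most $C\Lambda/N$, and the total size in every arc differs from its mean by at most $CN\varepsilon$. Integration by parts then shows that $\Xi=h/N-\bar h$ is $C\varepsilon$-Lipschitz and bounded by $C\varepsilon$.

Let $\xi(s)=\Xi(U(s),U(s+\theta))$. Its Fourier coefficient $\hat\xi(j)$ is the centered empirical mean of $m_i\chi_j(x_i)$, where

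$$
\chi_j(x)=\int_{\mathbb R}\varphi\big(\min\{x-U(s),\,U(s+\theta)-x\}_+\big)e^{-2\pi\mathrm ijs}\,ds .
$$

The function being transformed is continuous and piecewise $C^2$, with three break points. So $|\chi_j|\le C/j^2$. In the special case it is a tent, and $|\chi_j|=\sin^2(\pi j\theta/2)/(\pi j)^2$. By Bernstein's inequality, with high probability

$$
|\hat\xi(j)|\le C\varepsilon\gamma_{|j|}/j^2\quad(1\le|j|\le N),\qquad\sum_{|j|>N}|\hat\xi(j)|\le C/N .
$$

Let $\eta=\hat\xi(0)+\lambda/N-\tau$, so that $|\eta|\le C\varepsilon$. Apply (2) with $Y(s)$ equal to the largest data point not exceeding $U(\theta s)$. Since $h$ is $CN$-Lipschitz, the equality case of (5) gives

$$
J^*/N\le c_1+\eta/\theta+C\varepsilon^2. \tag{7}
$$

For an optimal cycle, let $\mu_j$ be the average of $e^{2\pi\mathrm ijU^{-1}(y_n)}$ over a period. Shifting $n$ by one gives $|\mu_j|\,|1-e^{2\pi\mathrm ij\theta}|\le2\pi|j|\sigma$. Hence $|\mu_j|\le C\min\{1,|j|\sigma/\|j\theta\|\}$. Averaging (5) along the cycle, we obtain

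$$
\frac ab\,\frac{J^*}N=\frac{\mathcal C(y)}{bN}\ge c_1\frac ab+c_0\sigma^2+\eta-C\varepsilon\sigma-\sum_{j\ne0}|\hat\xi(j)||\mu_j| .
$$

We now insert (7), use $|\eta|\,|a/(b\theta)-1|\le C\varepsilon\sigma$, and absorb $C\varepsilon\sigma$ into $\frac12c_0\sigma^2+C\varepsilon^2$. This proves (6). ∎

*Proof of Theorem 2.* The size estimates in the preceding proof give $\lambda_{\max}/N=c_\varphi+O(\varepsilon)$. So Lemma 2 applies with $\theta=\theta(\alpha)$. By the Borel–Cantelli lemma, for almost every $\alpha$ there is $\gamma>0$ with

$$
\|j\theta\|\ge\frac{\gamma}{j\log^2(2j)}\qquad(j\ge1). \tag{8}
$$

For $M\le N$, the points $j\theta$ with $M\le j<2M$ are at distance at least $c/(M\Lambda^2)$ from each other and from zero, modulo one. Their contribution to $\sum_j1/(j\|j\theta\|)$ is therefore at most $C\Lambda^3$. Summing over dyadic $M$ in (6) gives $\sigma^2\le C\varepsilon^2+C\varepsilon\sigma\Lambda^4$. Thus, for large $N$,

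$$
\sigma\le\Lambda^5/\sqrt N. \tag{9}
$$

An optimal simple cycle has $b\le N$ and $c/(b\Lambda^2)\le\|b\theta\|\le b\sigma$. Hence $b\ge N^{1/4}/\Lambda^4$, and $b/a=1/\theta+o(1)$. Lemma 1 transfers both conclusions to every solution. ∎

*Proof of Theorem 4.* Let $\delta=\Lambda^3/\sqrt N$ and $\theta=a_0/b_0+\delta$. Consider $j\le1/(2b_0\delta)$.

- If $b_0\nmid j$, then $\|j\theta\|\ge1/(2b_0)$.
- If $b_0\mid j$, then $ja_0/b_0$ is an even integer, so $\gamma_j\le Cj\delta=C\|j\theta\|$.

In both cases, the $j$-th summand in (6) is at most $C\sigma/j$. The remaining summands add up to at most $C\delta$. Therefore

$$
\sigma^2\le C(\varepsilon^2+\varepsilon\sigma\Lambda+\varepsilon\delta),
$$

which gives $\sigma=o(\delta)$. It follows that $0<a/b-a_0/b_0\le2\delta$, and hence $b\ge1/(2b_0\delta)$. We conclude by Lemma 1. ∎

*Proof of Corollary 1.* Take $\lambda_1$ and $\lambda_3$ from Theorem 1, and $\lambda_2$ from Theorem 4 with $a_0/b_0=2/(2k+1)$. Every solution at $\lambda_2$ has $k<\kappa<k+1$. Since $\kappa$ is nonincreasing in $\lambda$, the parameters are ordered as claimed. ∎

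*Proof of Theorem 5.* We use Moser's twist theorem [16], in the Lagrangian form (4) discussed in [17]. It states the following. Fix a compact interval $I\subset(0,1)$, a constant $\gamma'>0$, and a smooth function $h_0$ with $h_0''>0$ near $I$. Suppose that a smooth $\bar h$ satisfies $\bar h(u+1,v+1)=\bar h(u,v)$ and is sufficiently close to $h_0(v-u)$ in $C^r$, for $v-u$ near $I$ and a suitable $r$. Then (4) has a solution for every $\theta\in I$ with $\|j\theta\|\ge\gamma'/j^2$ for all $j\ge1$. As the perturbation tends to zero, these solutions tend to the identity in $C^2$, uniformly in $\theta$.

We apply this with $h_0(t)=2\int_0^{t/2}\varphi$, and choose $\gamma$ so that (8) holds on a subset of $I$ of positive measure. For each $\theta$ in this subset, we obtain (5), with $\tau>0$ and a common $c_0$. The proof of Theorem 2 then gives the lower bound at $\lambda=\tau N$.

It remains to measure the set of these $\tau$. Let $(\theta',U',c_1',\tau')$ be a second solution. Average (5) over the pairs of positions $(U'(s),U'(s+\theta'))$, for $s\in[0,1]$. By Jensen's inequality,

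$$
(c_1'-c_1)\theta'+\tau-\tau'\ge c_0(\theta-\theta')^2 .
$$

Divide by $\theta'$ and add the inequality with the roles exchanged. This gives $|\tau-\tau'|\ge c|\theta-\theta'|$, so the values of $\tau$ do not form a null set. The set of all $\tau$ for which the conclusion holds is measurable, and therefore has positive measure. ∎

### 4.3 The Upper Bound

The cycles through two adjacent representatives are both minimizing chains, and the gaps between them tile the curve. We show that two minimizing chains cannot stay close for long. Throughout, $T$ is the odd integer nearest to $N^{1/4}/\Lambda^5$, and $R=N/(T\Lambda^3)$.

A *staircase* is a monotone path between opposite corners of a box, made of finitely many alternating horizontal and vertical segments. Fix the directions of its first and last segments. We measure staircases by Lebesgue measure on the coordinates of their interior segments, summed over the number of segments.

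In a box of width $L$ and height $H$, the staircases that begin and end horizontally have total mass

$$
Q(L,H)=\sum_{n\ge1}\frac{L^nH^{n-1}}{n!\,(n-1)!}.
$$

Those that begin and end vertically have mass $Q(H,L)=(H/L)\,Q(L,H)$. A *bridge* is a staircase of the first kind with the normalized law. Equivalently, it is the graph of a unit-rate compound Poisson process with standard exponential jumps, conditioned on its total rise.

Let $\Gamma_1,\dots,\Gamma_T$ be independent bridges in fixed boxes, located anywhere in the plane, with sides $L_k,H_k\in[R/2,2R]$. The rise of $\Gamma_k$ over the first $g$ units of its width has, on $(0,H_k)$, the density

$$
p_k(g,f)=\frac{Q(g,f)\,Q(L_k-g,H_k-f)}{Q(L_k,H_k)} .
$$

Let $P_k$ be a primitive of the step function with graph $\Gamma_k$. Given boundary values $u_0$ and $u_{T+1}$, define

$$
E(u)=2\sum_{k=1}^TP_k(u_k)-\sum_{k=0}^Tu_ku_{k+1},
$$

where $u_k$ ranges over the abscissae of the vertical segments of $\Gamma_k$. A *ground state* is a minimizer of $E$ such that $(u_k,v_k)\in\Gamma_k$ for all $k$, where $v_k=(u_{k-1}+u_{k+1})/2$.

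We use two properties of $E$. First, it is submodular: $E(u)+E(u')\ge E(u\wedge u')+E(u\vee u')$, where the boundary values are included in the vectors. Second, for a displacement $s$ with zero boundary values, $E(u+s)-E(u)$ depends only on $s$ and on the staircases as seen from the points $(u_k,v_k)$.

**Lemma 3** *Fix two pairs of boundary values whose differences $g_0,g_{T+1}$ lie in $[N^{-3},R/8]$. Let $\mathcal G\subset[N^{-3},R/8]^T$ be measurable. The probability that there are ground states $u,u'$ for these boundary values with $u'-u\in\mathcal G$ is at most*

$$
N^9\int_{\mathcal G}\prod_{k=1}^T\tfrac12\,p_k(g_k,f_k)\,dg,\qquad f_k=\frac{g_{k-1}+g_{k+1}}2. \tag{10}
$$

*Proof.* We bound the expected number of such pairs. Summing over two marked vertical segments of each $\Gamma_k$ amounts to integrating over their abscissae $u_k$ and $u_k+g_k$. The points $(u_k,v_k)$ and $(u_k+g_k,v_k+f_k)$ cut $\Gamma_k$ into a lower, a middle and an upper staircase, and the measure factorizes over these pieces. We retain only the following conditions.

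- *Outer:* $u$ is minimal among configurations below it, and $u'$ is minimal among configurations above it.
- *Middle:* each of $u$ and $u'$ is minimal, with its own boundary values, among configurations between them.

*The outer pieces.* Fix $g$. Remove each middle piece and translate the upper piece onto the end of the lower one. We obtain a staircase in a box with sides $L_k-g_k$ and $H_k-f_k$, with a marked vertical segment through $(u_k,v_k)$.

In the glued system, $u$ is minimal among configurations below it and among configurations above it. By submodularity, it is a global minimizer. This minimizer is unique almost everywhere, because the energy difference of two distinct configurations is a nonconstant affine function of some horizontal level. Consequently, the integral over $u$ and the outer pieces is at most

$$
\prod_kQ(L_k-g_k,H_k-f_k). \tag{11}
$$

*The middle pieces.* These begin and end vertically, so their total mass is $\prod_kQ(f_k,g_k)$. We normalize the measure and bound the probability of the middle condition. Move the start of each piece to the origin, and repeat the piece periodically with period $(g_k,f_k)$. Let $\tilde E$ be the resulting energy.

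Since $2f_k=g_{k-1}+g_{k+1}$, the difference $\tilde E(s+g)-\tilde E(s)$ depends only on the boundary values of $s$. So the middle condition makes every $ig$, $i\in\mathbb Z$, minimal in $[ig,(i+1)g]$ and in $[(i-1)g,ig]$.

Suppose that $s$ has zero boundary values and $s\le(i+1)g$ with $i\ge0$. Submodularity gives

$$
\tilde E(s)\ge\tilde E(s\wedge ig)+\tilde E(s\vee ig)-\tilde E(ig)\ge\tilde E(s\wedge ig).
$$

Iterating, and then arguing symmetrically from below, shows that $0$ is a global minimizer of $\tilde E$.

For $v\in\mathbb R^T$, let $u_k(v)$ be the abscissa of the $k$-th periodic staircase at height $v_k$, and put $u_0(v)=u_{T+1}(v)=0$. Moving the origins to the points $(u_k(v),v_k)$ preserves the law. Indeed, given their number, the horizontal segments in a period have independent uniform heights and exchangeable lengths.

After this move, $0$ is a global minimizer exactly when $u(v)$ minimizes $\tilde E(u)-\langle\pi(v),u\rangle$, where

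$$
\pi_k(v)=2v_k-u_{k-1}(v)-u_{k+1}(v).
$$

Let $\Omega$ be the set of such $v$. It is periodic, with cell $\prod_k[0,f_k)$. The probability of the middle condition is at most the expected fraction of the cell occupied by $\Omega$.

The map $\pi$ is piecewise affine with Jacobian $2^T$. It is injective on $\Omega$ outside a null set, since two of the countably many configurations can tie only for $\pi$ in a hyperplane. Increasing $v_k$ by $f_k$ translates $\pi$ by the $k$-th column of the tridiagonal matrix $M$ with $M_{kk}=2f_k$ and $M_{k\pm1,k}=-g_k$. The translates of the image of one cell of $\Omega$ by the lattice $M\mathbb Z^T$ are thus essentially disjoint. Hence

$$
2^T\operatorname{vol}(\Omega\cap\text{cell})\le\det M=\Big(g_0g_{T+1}\sum_{k=0}^T\frac1{g_kg_{k+1}}\Big)\prod_{k=1}^Tg_k\le N^9\prod_{k=1}^Tg_k .
$$

The determinant formula follows from the three-term recurrence for tridiagonal determinants. So the middle pieces contribute at most

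$$
N^9\prod_k\frac{g_k}{2f_k}\,Q(f_k,g_k)=N^9\prod_k\tfrac12\,Q(g_k,f_k).
$$

Multiplying by (11) and dividing by $\prod_kQ(L_k,H_k)$ proves (10). ∎

The integrand in (10) describes a Markov chain. Given $g_{k-1}$ and $g_k$, draw $f_k$ as the rise of $\Gamma_k$ over width $g_k$, and set $g_{k+1}=2f_k-g_{k-1}$. We *stop* the chain when it leaves $(0,R/8]$ or reaches time $T$.

**Lemma 4** *Let $\beta_k=H_k/L_k-1$, and suppose that $|\sum_{k\le n}\beta_k|\le1/(\Lambda T)$ for all $n\le T$. Uniformly in $g_0,g_1\in(0,R/8]$, the probability that $g_1,\dots,g_T\in(0,R/8]$ and $\sum_{k=1}^Tg_k\le T^4/\Lambda^{10}$ is at most $e^{-c\Lambda^2}$. Moreover, $p_k\le C$.*

*Proof.* The number $n$ of jumps of $\Gamma_k$ satisfies $\Pr(n+1)/\Pr(n)=L_kH_k/(n(n+1))$. So $\mathbb En\le CR$, and $n\in[R/4,4R]$ except with probability $e^{-cR}$. Given $n$, the jump positions are independent and uniform, and the jump sizes are uniform on a simplex.

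Given also the number of jumps within the first $g_k$ units, $f_k/H_k$ is either $0$, or $1$, or has a beta density bounded by $n$. This gives $p_k\le C$. Computing the moments of a sum of the jump sizes weighted by independent Bernoulli variables gives

$$
\mathbb Ef_k=(1+\beta_k)g_k,\qquad cg_k\le\operatorname{Var}f_k\le Cg_k,\qquad\mathbb E(f_k-\mathbb Ef_k)^4\le C(g_k^2+g_k). \tag{12}
$$

Also, $\Pr(f_k=0)=\mathbb E(1-g_k/L_k)^n\ge e^{-Cg_k}$.

*Removing the drift.* Define $\psi_0=\psi_1=1$ and $\psi_{k+1}+\psi_{k-1}=2(1+\beta_k)\psi_k$. Then $\psi_{n+1}-\psi_n=2\sum_{k\le n}\beta_k\psi_k$. Summation by parts shows that $\Delta=\max_n|\psi_{n+1}-\psi_n|$ satisfies $\Delta\le C(1+T\Delta)/(\Lambda T)$. Hence $\psi_k=1+o(1)$ uniformly. Put

$$
q_k=\frac{g_k}{\psi_k},\qquad D_k=\psi_{k-1}\psi_k(q_k-q_{k-1}),\qquad t_k=\frac{2q_k}{\psi_{k-1}\psi_k}.
$$

The increments $\zeta_k=D_{k+1}-D_k=2\psi_k(f_k-\mathbb Ef_k)$ are martingale differences, and

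$$
q_k^2-q_{k-1}^2\le t_kD_k. \tag{13}
$$

*One trial.* Call $s$ an *$r$-start* if $q_s\le r^3$ and $D_s\le r^2$. From such a time, run the clock $A_n=\sum_{k=s+1}^nt_k$. The *trial* ends when the chain stops or the clock reaches $A^*=Br^4$. We claim that, for suitable constants $B$ and $r_0$ and all $r\ge r_0$, the chain stops during the trial with conditional probability at least $c$.

If the clock reaches $A^*$ before the chain stops, then summing (13) and interpolating within the last step gives

$$
0<q_s^2+A^*D_s+W\le(1+B)r^6+W,\qquad W=\sum_{k\ge s}(A^*-A_k)_+\zeta_k. \tag{14}
$$

To estimate $W$, modify the process from the first time at which the chain stops or $t_k>A^*/4$. From then on, take $t_k=1$ and let the $\zeta_k$ be independent signs. By (12) and Rosenthal's inequality for martingales, the modified $W$ satisfies

$$
\mathbb EW=0,\qquad\mathbb EW^2\ge c(A^*)^3,\qquad\mathbb EW^4\le C(A^*)^6 ,
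$$

with constants independent of $B\ge1$. Hence $\Pr(W\le-c_2(A^*)^{3/2})\ge c_2$ for some constant $c_2>0$. Choose $B$ with $c_2B^{3/2}>1+B$. On this event (14) fails, so the trial contains a stop or a step with $t_k>A^*/4$.

At the first step of the latter kind, let $D^*=\max_{s\le l\le k}(D_l)_+$. We have $q_{k-1}^2\le r^6+A^*D^*$ and $q_k\le q_{k-1}+2D^*$. For large $r_0$, this forces $D^*\ge cA^*$. By Doob's inequality, that has probability at most $C/A^*$, which is less than $c_2/2$ for large $r_0$. The claim follows.

*Counting small gaps.* Fix $r\ge r_0$. Begin successive trials, each at the first $r$-start after the previous trial has ended. Except with probability $e^{-c\Lambda^2}$, there are at most $\Lambda^2$ trials. Each contains at most $Cr$ times with $q_k\in(r^3/8,r^3]$, since each such time advances the clock by at least $r^3/8$.

If $q_k\le r^3$ and $k$ is not an $r$-start, then $q_{k-1}\le q_k-r^2/2$. By positivity, every stretch outside the trials therefore contains at most $Cr$ times with $q_k\le r^3$. In total, there are at most $Cr\Lambda^2$ times with $q_k\in(r^3/8,r^3]$.

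At each time with $q_k\le r_0^3$, we have $f_k=0$ with probability at least $c$, and the chain then stops. So there are at most $\Lambda^2$ such times, except with probability $e^{-c\Lambda^2}$.

Summing over dyadic $r$ up to $2T/\Lambda^3$, we find that at most $CT/\Lambda$ times have $q_k\le T^3/\Lambda^9$. If the chain survives, then $\sum_kg_k\ge cT^4/\Lambda^9>T^4/\Lambda^{10}$. ∎

Consider (10) with $\mathcal G$ restricted by $\sum_kg_k\le T^4/\Lambda^{10}$. Bound the last density by $C$, integrate over $g_2,\dots,g_T$ using Lemma 4, and then integrate over $g_1$. Under the hypothesis of Lemma 4, this shows that

$$
\text{the probability in Lemma 3 is at most }CN^{10}e^{-c\Lambda^2}. \tag{15}
$$

*Proof of Theorem 3.* The lower bound is Theorem 2. For the upper bound, we may assume (8) and (9).

*Uniqueness.* For fixed data, all solutions have the same $\kappa$ except at finitely many values of $\lambda$. By Fubini's theorem, for almost every $\alpha$ these values are almost surely avoided.

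Two distinct extreme solutions with the same $\kappa$ have the forms $\frac1a\mathbf 1_S$ and $\frac1a\mathbf 1_{S'}$, with some $x_i\in S\setminus S'$. The cost of encoding $x_i$ is piecewise affine in the positions. It involves $a-1$ other positions under $S$, and $a$ other positions under $S'$. These two costs therefore differ almost surely. Since the sizes have a density, the total costs also differ almost surely. Hence the optimal $w$ is unique, and $K=b$ in the notation of Theorem 1.

*Adjacent chains.* Rescale the curve to length $N$. Let $F$ be the cumulative size function and $G$ a primitive of $F$. Up to a common scale factor,

$$
h(u,v)=G(u)+G(v)-2G\big(\tfrac{u+v}2\big)=\min_z\{G(u)+G(v)+2G^*(z)-z(u+v)\}, \tag{16}
$$

where $G^*$ is the convex conjugate. The minimum is attained at $z=F((u+v)/2)$.

Suppose that $b>N^{1/4}\Lambda^{26}$. By (9), $2\le a<b$. List the representatives as $(s_i)$, and put $\bar s_i=(s_i+s_{i+a})/2$. We claim that $F(\bar s_{i+1})>F(\bar s_i)$ for every $i$.

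Otherwise $G$ is affine on $[\bar s_i,\bar s_{i+1}]$. By (16), we may then replace the arcs $s_i\to s_{i+a}$ and $s_{i+1}\to s_{i+a+1}$ by $s_i\to s_{i+a+1}$ and $s_{i+1}\to s_{i+a}$ at no cost. This splits the optimal cycle into two cycles, both optimal by Lemma 1, which contradicts uniqueness.

For each $i$, define $u^{(i)}_{2n}=s_{i+na}$ and $u^{(i)}_{2n+1}=F(\bar s_{i+na})$. Let $g=u^{(i+1)}-u^{(i)}$. With high probability, all sizes and spacings exceed $N^{-3}$, so all $g_k\ge N^{-3}$.

Averaged over $i$ modulo $b$, each $g_k$ is at most $2N/b$, and the sum of $|e_n|$ over $(T+1)/2$ steps is at most $T\sigma$. By Markov's inequality, there is an $i$ such that

$$
g_0\le5N/b,\qquad\sum_{k=1}^Tg_k\le10TN/b<T^4/\Lambda^{10}, \tag{17}
$$

and such that this sum of $|e_n|$ is at most $5T\sigma$ for both chains.

*Independent corridors.* After a translation by a multiple of $N$, put $x=\lfloor s_i\rfloor\in[0,N)$ and

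$$
I_k=x+kN\theta/2+[-R/2,R/2],\qquad0\le k\le T+1 .
$$

By (8), these intervals are disjoint modulo $N$. By (9), $TN\sigma=o(R)$. So the successive representatives and midpoints of both chains lie within $o(R)$ of the centers of the $I_k$. The size estimates in Lemma 2 then give $g_k\le R/8$ for all $k$.

For even $1\le k\le T$, let $\Gamma_k$ be the completed graph of $F$ over $I_k$. For odd $k$, take the completed graph from the bottom of the first jump in $I_k$ to the top of the last jump, and reflect it in the diagonal. Up to constants, $P_k$ equals $G$ for even $k$ and $G^*$ for odd $k$.

Replacing the interior representatives of either chain by other data points in the same corridors gives a cycle with the same $a$ and $b$. Its cost cannot be smaller, so by (16) both chains minimize $E$. For odd $k$, the condition $(u_k,v_k)\in\Gamma_k$ holds by definition. For even $k$, it holds because otherwise moving $u_k$ to a neighboring data point would lower $E$. Thus both chains are ground states.

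It remains to show that such a pair is unlikely to exist. Replace the sample by a unit-rate Poisson process with exponential sizes. Conditioning back on $N$ points multiplies probabilities by at most $C\sqrt N$. Fix the integer $x$, and condition on:

- the data outside $I_1,\dots,I_T$;
- the total size in each $I_k$;
- the first and last positions in each $I_k$ with $k$ odd.

The $\Gamma_k$ are then independent bridges in fixed boxes.

Let $\omega_k$ be the total size in $I_k$, divided by $R$, minus one. By Bernstein's inequality, the following hold except with probability $N^{-3}$. We have $|\omega_k|\le C\sqrt{\Lambda/R}$, the first and last positions are within $C\Lambda$ of the ends of $I_k$, and the partial sums of $(-1)^k\omega_k$ are at most $C\sqrt{T\Lambda/R}$ in absolute value. Then $L_k,H_k\in[R/2,2R]$ and $\beta_k=(-1)^k\omega_k+O(\Lambda/R)$. Since $T\sqrt{T\Lambda/R}=O(\Lambda^{-8})$, the hypothesis of Lemma 4 holds.

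The boundary values are data points in $I_0$ and $I_{T+1}$. They are fixed by the conditioning, and there are at most $N^4$ choices whenever the process has $N$ points. Summing (15) over these choices and over the $N$ values of $x$, the probability that a pair as above exists is at most

$$
C\sqrt N\cdot N\big(N^{-3}+N^{14}e^{-c\Lambda^2}\big)=o(1).
$$

Hence $K=b\le N^{1/4}\Lambda^{26}$ with high probability. ∎
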